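\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Active $\ell_p$ Regression for $1<p<2$:\\ Tight Bounds in Dimension, Accuracy and Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many entries of $b\in\R^n$ must be read to solve $\min_{x\in\R^d}\|Ax-b\|_p$ within a factor $1+\eps$ with probability $1-\delta$. For every fixed $1<p<2$, the answer is
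\[
\Theta\left(\frac d\eps+\left[\frac1\eps+\Big(\frac d\eps\Big)^{p/2}+\frac d{\eps^{p-1}}\right]\log\frac1\delta\right).
\]
No logarithmic factor is hidden, and no estimate of the optimal cost is needed. The upper bound also holds under an arbitrary convex constraint on $x$.

Musco, Musco, Woodruff and Yasuda proved the bound $O(\frac d\eps[\log^2d\,\log\frac d\eps+\log\frac1\delta]\log\frac1\delta)$ and asked for a bound that is optimal in $d$, $\eps$ and $\delta$ at once. Our result answers their question for $1<p<2$. The answer can be polynomially smaller than $\frac d\eps\log\frac1\delta$, which we show is a lower bound for non-adaptive algorithms. Thus adaptive queries are necessary for the optimal rate.
\end{abstract}

\section{Introduction}

In active linear regression the design matrix is known, but each entry of the target vector has to be paid for. The aim is to fit the target almost as well as if all of it had been read. We study the following version, which makes the failure probability explicit and allows a constraint.

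\begin{problem}\label{prob}
We are given $A\in\R^{n\times d}$ of rank $d$, a nonempty closed convex set $\cX\subseteq\R^d$, parameters $\eps\in(0,1]$ and $\delta\in(0,1/100]$, and query access to the entries of $b\in\R^n$. Output $\tilde x\in\cX$ such that, with probability at least $1-\delta$,
\[
\|A\tilde x-b\|_p\le(1+\eps)\min_{x\in\cX}\|Ax-b\|_p .
\]
\end{problem}

The vector $b$ is arbitrary but fixed in advance, and the standard case is $\cX=\R^d$. An algorithm is \emph{non-adaptive} if the positions that it reads do not depend on the values that it sees.

\subsection{Prior Work}

\noindent\textbf{Constant Failure Probability.}
Chen and Price \cite{CP19} proved that $\Theta(d/\eps)$ queries are necessary and sufficient for $p=2$. For $p=1$ the complexity is $\tilde\Theta(d/\eps^2)$ \cite{CD21,PPP21}. The main theorem of Musco, Musco, Woodruff and Yasuda \cite{MMWY22} gives $\tilde O(d/\eps^2)$ queries for $p<1$, $\tilde O(d/\eps)$ for $1<p<2$, and $\tilde O(d^{p/2}/\eps^p)$ for $p>2$. They matched the first two bounds up to logarithms, and Woodruff and Yasuda \cite{WY23} sharpened the third to $\tilde\Theta(d^{p/2}/\eps^{p-1})$. Other work treats rows arriving online \cite{CLS22}, multiple responses \cite{WY24}, and constrained least squares \cite{GKM26}.

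\medskip\noindent\textbf{Small Failure Probability.}
For $1<p<2$, the full form of the theorem of \cite{MMWY22} gives a non-adaptive algorithm with
\begin{equation}\label{eq:old}
O\left(\frac d\eps\left[\log^2d\,\log\frac d\eps+\log\frac1\delta\right]\log\frac1\delta\right)
\end{equation}
queries. This is the best earlier bound that we know of. The same paper obtains a single factor of $\log(1/\delta)$ when the optimal cost is approximately known, at the price of another factor $1/\eps$. It leaves the optimal joint dependence on $d,\eps,\delta$ open, and remarks that adaptivity seems to help little. For least squares, adaptivity is known to improve distribution-dependent constants \cite{SM14}.

\medskip\noindent\textbf{Sparsification.}
Following Reis and Rothvoss \cite{RR26}, Dai and Kosov \cite{DK26} showed that $O(d/\eps^2)$ reweighted rows preserve the $\ell_p$ norm on a $d$-dimensional subspace for $1<p<2$; see also \cite{SZ26}. Applying this to $[A,b]$ would require all of $b$. We use their theorem only at constant accuracy.

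\subsection{Our Contributions}

For $\gamma>0$ and $L\ge1$, define
\[
Q(\gamma,L)=\frac{d+L}{\gamma}+L\Big(\frac d\gamma\Big)^{p/2}+\frac{dL}{\gamma^{p-1}} .
\]

\begin{theorem}[Main Result]\label{thm:main}
Fix $1<p<2$. There is an algorithm that solves Problem \ref{prob} and always makes $O(Q(\eps,\log\frac1\delta))$ queries.
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $1<p<2$. Suppose that, for given $d,\eps,\delta$, an algorithm solves Problem \ref{prob} with $\cX=\R^d$ for every $n$ using at most $m$ queries. Then $m=\Omega(Q(\eps,\log\frac1\delta))$. If the algorithm is non-adaptive, then $m=\Omega(\frac d\eps\log\frac1\delta)$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Query bounds for $1<p<2$, with $L=\log(1/\delta)$.}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
&\textbf{Prior Work} \cite{MMWY22}&\textbf{This Work}\\\hline
Upper bound&$O\big(\frac{dL}\eps[\log^2d\log\frac d\eps+L]\big)$&$O(Q(\eps,L))$\\
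Lower bound&$\Omega(d/\eps)$&$\Omega(Q(\eps,L))$\\
Non-adaptive lower bound&$\Omega(d/\eps)$&$\Omega(dL/\eps)$\\\hline
\end{tabular}
\end{table}

\paragraph{The Price of Confidence.}
The coefficient of $L=\log(1/\delta)$ has three regimes. It is of order $1/\eps$ for $d\le\eps^{1-2/p}$, of order $(d/\eps)^{p/2}$ for $\eps^{1-2/p}\le d\le1/\eps$, and of order $d/\eps^{p-1}$ for $d\ge1/\eps$. In particular, the $O(d/\eps)$ queries that are needed for constant success probability already suffice whenever $L\le\min\{d,(d/\eps)^{1-p/2},\eps^{p-2}\}$.

\paragraph{The Value of Adaptivity.}
The saving over \eqref{eq:old} can be polynomial. For $p=3/2$, $\eps=1/d$ and $\delta=e^{-\sqrt d}$, the bound \eqref{eq:old} is $O(d^3)$. Every non-adaptive algorithm needs $\Omega(d^{5/2})$ queries, while the true complexity is $\Theta(d^2)$.

\subsection{Technical Approach}

As in \cite{MMWY22}, we begin with a constant factor solution and use strong convexity to improve it in stages. Here each stage halves the relative error $\gamma$. We cannot afford $L$ independent repetitions of a stage, since each costs $d/\gamma$ queries.

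\paragraph{Learning the Curvature.}
For $p<2$, the loss is sharply curved where the residual is small. A sample of $O(d)$ labels reveals enough of this curvature to place the optimum in an ellipsoid with constant probability. This step is cheap enough to repeat $L$ times, and we average the resulting ellipsoids. Each one comes from a determinant maximization in the style of Lewis \cite{Lew78}; related weights for non-homogeneous losses appear in \cite{JLLS24}.

\paragraph{Learning Where the Noise Is.}
Inside the ellipsoid we run stochastic dual averaging with truncated gradients, one query per step. Restarts and truncation are standard for such methods \cite{JN14,NNTJ19}. The difficult error term is a martingale in the direction of the unknown optimum. To control it, we maintain a barrier around the sum of the outer products of past gradient estimates, and we sample more heavily in directions where this sum approaches the barrier. Barrier sampling comes from spectral sparsification \cite{BSS12,ALO15,LS18} and was applied to least squares in \cite{CP19}. There the barrier depends only on $A$. Ours depends on the observed labels, and rows are sampled by the $p/2$ power of its quadratic form.

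\paragraph{Removing Knowledge of the Optimal Cost.}
The optimal cost cannot be estimated, since it may be concentrated on a few unread entries. We use the idea of \cite{MMWY22} of discarding entries that are too large to be fitted. Their threshold is set by the Lewis weights. Ours is set by the learned ellipsoid, which lets us estimate the remaining cost within our budget.

\subsection{Conclusions and Future Directions}

Our results settle the query complexity for $1<p<2$ up to constants depending on $p$. They do not address other values of $p$. They also make no claim about running time, because we use the theorem of \cite{DK26} as an existence statement. It would be interesting to attain the same bound in input sparsity time, and to find how many rounds of adaptivity are needed.

\section{Preliminaries}

Throughout, $1<p<2$ is fixed and $q=p/(p-1)>2$. The letter $C$ and all implicit constants depend only on $p$. We often use $q/p=q-1$ and $2/p-1=1-2/q$. Let $a_1,\dots,a_n$ be the rows of $A$. We assume that they are nonzero, since deleting zero rows only strengthens a relative error guarantee.

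Let $F(x)=\|Ax-b\|_p^p$, let $x^*$ minimize $F$ on $\cX$, and let $F^*=F(x^*)$. \emph{Recentering} at $x_0\in\cX$ means replacing $b$ by $b-Ax_0$ and $\cX$ by $\cX-x_0$. It costs no queries. For $S\subseteq[n]$, the vector $b_S$ agrees with $b$ on $S$ and vanishes elsewhere. For $Y\succeq0$, define $\sigma(Y)\in\R^n$ by $\sigma(Y)_i=(a_i^\top Ya_i)^{1/2}$.

Since $Q(2^j\gamma,L+j+2)\le(j+3)2^{-j(p-1)}Q(\gamma,L)$, we have
\begin{equation}\label{eq:sum}
\sum_{j\ge1}Q(2^j\gamma,L+j+2)=O(Q(\gamma,L)),\qquad \sum_{j\ge1}4e^{-(L+j+2)}\le\tfrac12e^{-L}.
\end{equation}

\subsection{Curvature}

Let $\phi(y,z)=z^2(|y|+|z|)^{p-2}$, with $\phi(0,0)=0$. Up to constants this is the $\gamma_p$ function of \cite{BCLL18,AKPS19}. It is homogeneous of degree $p$, nonincreasing in $|y|$, and nondecreasing in $|z|$. Put $D(x)=\sum_i\phi(b_i,\ip{a_i}x)$.

\begin{lemma}\label{lem:curv}
If $0,x\in\cX$ and $F(0),F(x)\le F^*+\Delta$, then $D(x)\le C\Delta$. Moreover, for every $x$,
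$\|Ax\|_p^2\le D(x)(\|b\|_p+\|Ax\|_p)^{2-p}$.
\end{lemma}
\begin{proof}
For $z\ne0$, the function $|\cdot|^p$ is strongly convex between $y$ and $y-z$ with modulus $p(p-1)(|y|+|z|)^{p-2}$. Hence $|y|^p+|y-z|^p-2|y-z/2|^p\ge\frac{p(p-1)}4\phi(y,z)$. Summing over the rows gives $\frac{p(p-1)}4D(x)\le F(0)+F(x)-2F(x/2)\le2\Delta$. The second statement follows from H\"older's inequality with exponents $2/p$ and $2/(2-p)$.
\end{proof}

\subsection{Lewis Weights and Sparse Reweightings}

By Lewis' theorem \cite{Lew78}, after an invertible linear change of variables we may assume that
\begin{equation}\label{eq:lewis}
a_i=w_i^{1/p}u_i,\qquad\|u_i\|_2=1,\qquad\sum_iw_iu_iu_i^\top=I,\qquad\sum_iw_i=d .
\end{equation}
The numbers $w_i>0$ are the $\ell_p$ Lewis weights. We also use the following result, stated at accuracy $1/2$ and with its weights doubled.

\begin{theorem}[{\cite[Theorem 1.1]{DK26}}]\label{thm:dk}
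For every $k$-dimensional subspace $V\subseteq\R^n$, there is $s\in\R^n_{\ge0}$ with at most $Ck$ nonzero entries such that $\|f\|_p^p\le\sum_is_i|f_i|^p\le3\|f\|_p^p$ for all $f\in V$.
\end{theorem}

A separation argument turns this into a sample that does not depend on $b$.

\begin{lemma}\label{lem:weights}
There is a random vector $s\in\R^n_{\ge0}$, whose law depends only on $A$, with $\E s_i\le4$ for all $i$. It always has $O(d)$ nonzero entries and satisfies
\begin{equation}\label{eq:embed}
\sum_is_i|\ip{a_i}x|^p\ge\|Ax\|_p^p\qquad\text{for all }x\in\R^d .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of $s\ge0$ that satisfy \eqref{eq:embed} and have at most $C(d+1)$ nonzero entries. It suffices to show that the convex hull of $\mathcal S$ meets $\{y:y_i<4\text{ for all }i\}$. If it does not, separation gives a nonzero $c\ge0$ with $\ip cs\ge4\|c\|_1$ for all $s\in\mathcal S$. But Theorem \ref{thm:dk}, applied to the span of the columns of $A$ and the vector $(c_i^{1/p})_i$, gives $s\in\mathcal S$ with $\ip cs\le3\|c\|_1$.
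\end{proof}

\subsection{Martingale Bounds}

\begin{fact}\label{fact:mart}
Let $Z_1,\dots,Z_T$ be adapted random variables, and let $\E_t$ denote expectation given the first $t-1$ steps. Each of the following holds with probability at least $1-e^{-L}$.
\begin{enumerate}
\item[(a)] If $0\le Z_t\le1$ always, then $\sum_tZ_t\le2\sum_t\E_tZ_t+L$.
\item[(b)] If $|Z_t|\le1/2$ always, then $\sum_t\E_tZ_t\le\sum_tZ_t+\sum_tZ_t^2+L$.
\end{enumerate}
\end{fact}
\begin{proof}
We have $e^z\le1+2z$ on $[0,1]$ and $e^{-z-z^2}\le1-z$ on $[-\frac12,\frac12]$. So, in the respective cases, $\exp\sum_t(Z_t-2\E_tZ_t)$ and $\exp\sum_t(\E_tZ_t-Z_t-Z_t^2)$ have expectation at most $1$. Apply Markov's inequality.
\end{proof}

\section{Upper Bound for $\ell_p$ Regression}

In this section $L\ge1$ is a parameter. Every procedure respects its query bound on all inputs and all runs. The hypotheses on $b$ are used only for correctness.

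\subsection{Constant Factor Approximation}

The first step is the argument of \cite{DDH09} with the boosting idea of \cite{MMWY22}, applied to the sample of Lemma \ref{lem:weights}.

\begin{lemma}\label{lem:const}
With $O(dL)$ queries we can find $x_0\in\cX$ such that $F(x_0)\le C_0F^*$ with probability at least $1-e^{-L}$. Here $C_0\ge1$ is a constant.
\end{lemma}
\begin{proof}
Draw $s$, read $b$ on its support, and let $x^s$ minimize $\sum_is_i|\ip{a_i}x-b_i|^p$ on $\cX$. With probability at least $9/10$, this objective is at most $40F^*$ at $x^*$. In that case \eqref{eq:embed} and the triangle inequality give $\|A(x^s-x^*)\|_p\le r:=2(40F^*)^{1/p}$, and we call $x^s$ good.

Among $O(L)$ independent candidates, more than half are good with probability at least $1-e^{-L}$. Around each candidate, take the smallest ball in the norm $\|A\cdot\|_p$ that contains more than half of the candidates. Return the center $x_0$ of the smallest of these balls. This ball has radius at most $2r$ and contains a good candidate. Hence $\|A(x_0-x^*)\|_p\le3r$, and $F(x_0)=O(F^*)$.
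\end{proof}

\subsection{Relative Error Approximation}

Given $\gamma>0$, write $\omega=\gamma(1+d\gamma)^{2/p-1}$. This quantity is related to our query bound by
\begin{equation}\label{eq:omega}
\Big(\frac{d\omega}{\gamma^2}\Big)^{p/2}\le\Big(\frac d\gamma\Big)^{p/2}+\frac d{\gamma^{p-1}}\le\frac{Q(\gamma,L)}L,
\qquad\text{and, if $\gamma\le1$,}\qquad
\frac\omega{\gamma^2}\le\frac1\gamma+d\le\frac{Q(\gamma,L)}L .
\end{equation}
The proof of Theorem \ref{thm:main} rests on two lemmas.

\begin{lemma}[Learning an Ellipsoid]\label{lem:ell}
Given $\gamma>0$, with $O(dL)$ queries we can find a matrix $H\succ0$ with the following properties.
\begin{enumerate}
\item[(a)] Always, $\|\sigma(Y)\|_p^2\le C\omega\tr(HY)$ for all $Y\succeq0$.
\item[(b)] For each fixed $x$ and $\Lambda>0$ with $\|b\|_p^p\le\Lambda$ and $D(x)\le\gamma\Lambda$, we have $x^\top Hx\le\Lambda^{2/p}$ with probability at least $1-e^{-L}$.
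\end{enumerate}
The procedure is not given $x$ or $\Lambda$.
\end{lemma}

\begin{lemma}[Halving the Error at a Known Scale]\label{lem:half}
Let $\gamma\le1$. Suppose that $0\in\cX$, $\|b\|_p^p\le2$ and $F(0)\le F^*+\gamma$. With $O(Q(\gamma,L))$ queries we can find $\bar x\in\cX$ such that $F(\bar x)\le F^*+\gamma/2$ with probability at least $1-4e^{-L}$.
\end{lemma}

Their proofs are in Sections \ref{sec:ell} and \ref{sec:half}. We first deduce the theorem from them.

\begin{corollary}\label{cor:add}
Let $\gamma\le1$ and $0\in\cX$, and suppose that a number $\Lambda\ge\|b\|_p^p$ is known. With $O(Q(\gamma,L))$ queries we can find $x\in\cX$ such that $F(x)\le F^*+\gamma\Lambda$ with probability at least $1-e^{-L}$.
\end{corollary}
\begin{proof}
If $\Lambda=0$, return $0$. Otherwise rescale $b$ and $\cX$ so that $\Lambda=1$, and round $\gamma$ down to $2^{-J}$. For $j=J,\dots,1$, apply Lemma \ref{lem:half} with parameters $(2^j\gamma,L+j+2)$ and recenter at its output. As long as these calls succeed, the current cost is at most $F^*+1\le2$, so the hypotheses hold. Now use \eqref{eq:sum}.
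\end{proof}

\begin{lemma}[Halving the Error at an Unknown Scale]\label{lem:rel}
Let $\gamma\le2C_0$. Suppose that $0\in\cX$ and $F(0)\le(1+\gamma)F^*$. With $O(Q(\gamma,L))$ queries we can find $\hat x\in\cX$ such that $F(\hat x)\le(1+\gamma/2)F^*$ with probability at least $1-4e^{-L}$.
\end{lemma}
\begin{proof}
If $F^*=0$, then $b=0$ and the procedure below returns $0$. So assume $F^*>0$. Let $\eta\le1/(2C_0)$ be a small constant, chosen at the end; the constants $C$ do not depend on it. Let $\mathcal G=\{x\in\cX:F(x)\le(1+\gamma)F^*\}$. By Lemma \ref{lem:curv} and the triangle inequality,
\begin{equation}\label{eq:G}
\|b\|_p^p\le CF^*,\qquad\|Ax\|_p^p\le CF^*,\qquad D(x)\le C\gamma F^*\qquad(x\in\mathcal G).
\end{equation}

\emph{Bounding the coordinates.}
Obtain $H$ from Lemma \ref{lem:ell} with parameters $\gamma$ and $L'=L+q\log\frac1{\eta\gamma}$. This takes $O(dL')=O(Q(\gamma,L))$ queries. Put $\sigma=\sigma(H^{-1})$ and $\lambda_i=(\sigma_i/(\eta\gamma))^p>0$. Part (a) and \eqref{eq:omega} give $L\|\lambda\|_1=O(Q(\gamma,L))$. With $C$ as in \eqref{eq:G}, let
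\[
U=\Big\{i:\max_{x\in\mathcal G}|\ip{a_i}x|>(CF^*)^{1/p}\sigma_i\Big\}.
\]
For each $i$, the maximum is attained at a point that does not depend on $H$. Part (b) at this point and Cauchy--Schwarz give $\Pr[i\in U]\le e^{-L'}$. By Markov's inequality, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:U}
\|b_U\|_p^p\le(\eta\gamma)^q\|b\|_p^p,\qquad\text{that is,}\qquad\|b_U\|_p^{p-1}\le\eta\gamma\|b\|_p^{p-1}.
\end{equation}

\emph{Choosing a scale.}
Draw $N=\lceil3L\|\lambda\|_1\rceil$ independent indices $i_k$ from $\lambda/\|\lambda\|_1$ and query them. For $\Lambda>0$ define
\[
W(\Lambda)=\sum_i\min\Big\{\frac{|b_i|^p}\Lambda,\lambda_i\Big\},\qquad
\widehat W(\Lambda)=\frac{\|\lambda\|_1}N\sum_{k=1}^N\min\Big\{\frac{|b_{i_k}|^p}{\Lambda\lambda_{i_k}},1\Big\}.
\]
Both functions are continuous, nonincreasing and tend to $0$, and $\E\widehat W=W$. Let $\hat\Lambda=\inf\{\Lambda>0:\widehat W(\Lambda)\le2\}$.

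Since $W(\|b\|_p^p)\le1$, a Chernoff bound gives $\widehat W(\|b\|_p^p)\le2$ except with probability $e^{-L}$. If $W$ takes the value $4$, fix a point where it does. A second Chernoff bound gives $\widehat W>2$ at that point except with probability $e^{-L}$. On these events, $\hat\Lambda\le\|b\|_p^p$, and $W(\Lambda)\le4$ for all $\Lambda>\hat\Lambda$. Let $B=\{i:|b_i|^p>\hat\Lambda\lambda_i\}$ and $\bar b=b-b_B$. Letting $\Lambda$ decrease to $\hat\Lambda$, we obtain
\begin{equation}\label{eq:B}
\sum_{i\in B}\lambda_i\le4,\qquad\|\bar b\|_p^p\le4\hat\Lambda\le CF^* .
\end{equation}

\emph{Discarding the large entries.}
Let $\bar F(x)=\|Ax-\bar b\|_p^p+\|b_B\|_p^p$. For all real $y,z$,
\[
\big||y-z|^p-|y|^p-|z|^p\big|\le5|y|^{p-1}|z| .
\]
For $|z|\le|y|$ this follows from the mean value theorem. For $|z|>|y|$, exchange the variables and use $|z|^{p-1}|y|\le|y|^{p-1}|z|$. Now let $x\in\mathcal G$, and apply H\"older's inequality separately on $B\cap U$ and $B\setminus U$. By \eqref{eq:G}, \eqref{eq:U} and \eqref{eq:B},
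\[
|F(x)-\bar F(x)|\le5\|b_U\|_p^{p-1}\|Ax\|_p+5\|b\|_p^{p-1}(CF^*)^{1/p}\,\eta\gamma\Big(\sum_{i\in B}\lambda_i\Big)^{1/p}\le C\eta\gamma F^* .
\]

\emph{Solving the new problem.}
One query to $b$ answers one query to $\bar b$. Apply Corollary \ref{cor:add} to $\bar b$, with accuracy $\eta\gamma$ and $\Lambda=4\hat\Lambda$. Except with probability $e^{-L}$, its output satisfies $\bar F(\hat x)\le\bar F(x^*)+C\eta\gamma F^*$. Choose $\eta$ so that the last two errors are each at most $\gamma F^*/8$.

Suppose that $F(\hat x)>(1+\gamma/2)F^*$. Then some $y$ on the segment from $x^*$ to $\hat x$ has $F(y)=(1+\gamma/2)F^*$. By convexity, $\bar F(y)\le\bar F(x^*)+\gamma F^*/8$. Both $y$ and $x^*$ lie in $\mathcal G$, so $F(y)\le(1+3\gamma/8)F^*$. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $L=\log(1/\delta)$, and choose $J\ge0$ with $C_0\le2^J\eps<2C_0$. Apply Lemma \ref{lem:const} with parameter $L+1$ and recenter. For $j=J,\dots,1$, apply Lemma \ref{lem:rel} with parameters $(2^j\eps,L+j+2)$ and recenter. By \eqref{eq:sum}, this takes $O(Q(\eps,L))$ queries, and all calls succeed with probability at least $1-\delta$. The final point then has $F\le(1+\eps)F^*$. Take $p$th roots.
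\end{proof}

\begin{remark}
Theorem \ref{thm:dk} enters only through $O(L\log^3(2/\eps))$ draws from Lemma \ref{lem:weights}. The classical embeddings with $O(d\log^3(2d))$ rows (see \cite[Section 2]{MMWY22}) can be used in its place. They add $O(dL\log^3(2d)\log^3(2/\eps))$ queries, which is within our bound once $\eps\le(\log3d)^{-4/(p-1)}$.
\end{remark}

\subsection{Proof of Lemma \ref{lem:ell}}\label{sec:ell}

\paragraph{One Sample.}
Draw $s$ from Lemma \ref{lem:weights} and read $b$ on its support. On this support let $\hat b=b/(\sum_is_i|b_i|^p)^{1/p}$, or $\hat b=0$ if the denominator vanishes. Let $X\succ0$ maximize
\[
4\gamma\log\det X-\frac2p\sum_is_i\big(\hat b_i^2+a_i^\top Xa_i\big)^{p/2}.
\]
A maximizer exists because, by \eqref{eq:embed}, the sampled rows span $\R^d$. Put $t_i=(\hat b_i^2+a_i^\top Xa_i)^{1/2}$. The gradient vanishes at $X$, so
\begin{equation}\label{eq:stat}
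4\gamma X^{-1}=\sum_is_it_i^{p-2}a_ia_i^\top .
\end{equation}
Multiplying by $X$ and taking traces gives $\sum_is_it_i^{p-2}a_i^\top Xa_i=4d\gamma$. Since $t_i^{p-2}\hat b_i^2\le|\hat b_i|^p$, it follows that $\sum_is_it_i^p\le1+4d\gamma$.

Let $Y\succeq0$ and $\sigma=\sigma(Y)$. Average \eqref{eq:embed} over a centered Gaussian vector with covariance $Y$, and then apply H\"older's inequality:
\[
\|\sigma\|_p^p\le\sum_is_i\sigma_i^p\le\Big(\sum_is_it_i^p\Big)^{1-p/2}\Big(\sum_is_it_i^{p-2}\sigma_i^2\Big)^{p/2}.
\]
By \eqref{eq:stat}, the last sum equals $4\gamma\tr(X^{-1}Y)$. Therefore
\begin{equation}\label{eq:one}
\|\sigma(Y)\|_p^2\le16\,\omega\tr(X^{-1}Y).
\end{equation}

Next let $\widehat D(z)=\sum_is_i\phi(\hat b_i,\ip{a_i}z)$. If $z^\top X^{-1}z=1$, then $|\hat b_i|+|\ip{a_i}z|\le2t_i$, so \eqref{eq:stat} gives $\widehat D(z)\ge2^{p-2}\cdot4\gamma>\gamma$. Since $\widehat D$ is nondecreasing along rays, $\widehat D(z)\le\gamma$ implies $z^\top X^{-1}z\le1$.

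Fix $x,\Lambda$ as in (b). By Markov's inequality, with probability at least $4/5$ we have both $\sum_is_i|b_i|^p\le40\Lambda$ and $\sum_is_i\phi(b_i,\ip{a_i}x)\le40\gamma\Lambda$. In that case $|\hat b_i|\ge|b_i|/(40\Lambda)^{1/p}$ on the support of $s$. Monotonicity and homogeneity of $\phi$ then give $\widehat D(x/(40\Lambda)^{1/p})\le\gamma$, and hence
\begin{equation}\label{eq:contain}
xx^\top\preceq(40\Lambda)^{2/p}X .
\end{equation}

\paragraph{Averaging.}
Take $k=O(L)$ independent copies $X_1,\dots,X_k$ of $X$. Let $\bar X$ be their average, and set $H=(2\cdot40^{2/p}\bar X)^{-1}$. With probability at least $1-e^{-L}$, at least half of the copies satisfy \eqref{eq:contain}. Then $xx^\top\preceq\Lambda^{2/p}H^{-1}$, which is (b).

For (a), write $Y=SS^\top$ and $S_j=X_j\bar X^{-1}S$, so that $S=\frac1k\sum_jS_j$. The map $S\mapsto\|\sigma(SS^\top)\|_p=(\sum_i\|S^\top a_i\|_2^p)^{1/p}$ is a norm, so its square is convex. By \eqref{eq:one},
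\[
\|\sigma(Y)\|_p^2\le\frac{16\omega}k\sum_j\tr(S_j^\top X_j^{-1}S_j)=16\omega\tr(\bar X^{-1}Y)\le C\omega\tr(HY).
\]
This proves Lemma \ref{lem:ell}.\qed

\subsection{Proof of Lemma \ref{lem:half}}\label{sec:half}

\subsubsection{The Algorithm}

We have $\|Ax^*\|_p\le2\|b\|_p=O(1)$. Lemma \ref{lem:curv} therefore gives $D(x^*)\le C\gamma$ and $\|Ax^*\|_p\le R:=C\sqrt\gamma$. Apply Lemma \ref{lem:ell}, whose part (b) applies to $x^*$ with a constant $\Lambda$, and divide its output by $\Lambda^{2/p}$. The resulting matrix $H$ satisfies $\|\sigma(Y)\|_p^2\le C_1\omega\tr(HY)$ for a constant $C_1$. With probability at least $1-e^{-L}$, the optimum $x^*$ lies in
\[
\cK=\{x\in\cX:\ \|Ax\|_p\le R,\ x^\top Hx\le1\}.
\]
We condition on such an $H$. Note that $0\in\cK$ in any case.

In the coordinates \eqref{eq:lewis}, let $\Phi(\theta)=\frac1q\sum_jw_j|\ip{u_j}\theta|^q$, and let $\Phi^*(z)=\sup_\theta[\ip\theta z-\Phi(\theta)]$ be its conjugate. Let $K$ be a large constant, and set
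\[
T=\lceil KQ(\gamma,L)\rceil,\qquad m=T/L,\qquad\beta=\frac{108}{m\gamma},\qquad\Gamma=(3C_1d\omega)^{1/2}.
\]
The implicit constants in the estimates below do not depend on $K$. By \eqref{eq:omega},
\begin{equation}\label{eq:par}
\frac\Gamma{\gamma m^{1/p}}=O(K^{-1/p}),\qquad\frac{\Gamma^2}{m\gamma^2}=O\Big(\frac dK\Big),\qquad\frac dm\le\frac1K,\qquad\frac d{T\gamma}\le\frac1K .
\end{equation}

\begin{algorithm}[h]
\caption{Halving the error by adaptive sampling}\label{alg}
\textbf{input:} $A$, $H$, $\cK$, and query access to $b$.\\
\textbf{output:} A point $\bar x\in\cK$.
\begin{algorithmic}[1]
\State $M_0\gets0$.
\For{$t=1,\dots,T$}
\State $x_t\gets\argmin_{x\in\cK}\big[\sum_{r<t}\ip{v_r}x+L\,\Phi^*(x/R)\big]$.
\State $X_t\gets(\mu_tH-M_{t-1})^{-1}$, where $\mu_t$ is chosen so that $X_t\succ0$ and $\tr(HX_t)=d$.
\State $Y_t\gets X_t+H^{-1}+d\,x_tx_t^\top$ and $\sigma\gets\sigma(Y_t)$.
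\State Draw $i=i_t$ with probability $P_i=\frac{\sigma_i^p}{2\|\sigma\|_p^p}+\frac{w_i}{2d}$, and query $b_i$.
\State $g_i\gets p\,|\ip{a_i}{x_t}-b_i|^{p-1}\sgn(\ip{a_i}{x_t}-b_i)$.
\State $v_t\gets\beta g_ia_i/P_i$ if $|g_i|^q\le mP_i$, and $v_t\gets0$ otherwise.
\State $M_t\gets M_{t-1}+v_tv_t^\top$.
\EndFor
\State \Return $\bar x=\frac1T\sum_tx_t$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} makes $T$ queries. The number $\mu_t$ exists and is unique, because $\tr(H(\mu H-M_{t-1})^{-1})$ decreases from $\infty$ to $0$ on the range where $\mu H\succ M_{t-1}$.

In the analysis we define $g_i$ for every row, and we omit the index $t$ from $g$, $\sigma$ and $P$. Then $\nabla F(x_t)=\sum_ig_ia_i$, and $\|g\|_q=p\|Ax_t-b\|_p^{p-1}\le G$ for a constant $G$. Since $\tr(HY_t)\le3d$, we have $\|\sigma\|_p\le\Gamma$. Consequently
\begin{equation}\label{eq:P}
\sigma_i\le2\Gamma P_i^{1/p},\qquad w_i\le2dP_i .
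\end{equation}
Finally, let $\xi_t=\ip{v_t}{x_t-x^*}$. We bound $\sum_t\xi_t^2$ and $\sum_t\xi_t$ in turn.

\subsubsection{The Barrier Argument}

\begin{claim}\label{clm:var}
For $K$ large, $|\xi_t|\le1/2$ always, and $\sum_t\xi_t^2\le24L$ with probability at least $1-e^{-L}$.
\end{claim}
\begin{proof}
Let $Z_t=v_t^\top Y_tv_t$. If $v_t\ne0$, then $|g_i|\le(mP_i)^{1/q}$ for $i=i_t$. By \eqref{eq:P} and \eqref{eq:par},
\[
Z_t^{1/2}=\frac{\beta|g_i|\sigma_i}{P_i}\le2\beta\Gamma m^{1/q}=\frac{216\,\Gamma}{\gamma m^{1/p}}\le\frac14 .
\]
Since $Y_t\succeq H^{-1}$ and $x_t,x^*\in\cK$, we get $|\xi_t|\le2Z_t^{1/2}\le1/2$. By \eqref{eq:P} and H\"older's inequality,
\[
\E_tZ_t\le\beta^2\sum_i\frac{g_i^2\sigma_i^2}{P_i}\le4\beta^2\Gamma^2\sum_ig_i^2P_i^{1-2/q}\le4\beta^2\Gamma^2G^2 .
\]
Thus $\sum_t\E_tZ_t=O(L\Gamma^2/(m\gamma^2))=O(dL/K)$. By Fact \ref{fact:mart}(a), $\sum_tZ_t\le2dL$ with probability at least $1-e^{-L}$. Assume that this holds. Since $Y_t\succeq d\,x_tx_t^\top$, we have $\sum_t\ip{v_t}{x_t}^2\le2L$.

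It remains to treat the unknown direction $x^*$. Define
\[
\Psi_t=\min_{\mu:\ \mu H\succ M_t}\Big[d\mu-\log\det\big(\mu I-H^{-1/2}M_tH^{-1/2}\big)\Big].
\]
Then $\Psi_0=d$, and differentiation shows that $\mu_t$ attains the minimum in $\Psi_{t-1}$. As $v_t^\top X_tv_t\le Z_t\le1/16$, the same $\mu_t$ is admissible in $\Psi_t$. The matrix determinant lemma gives
\[
\Psi_t\le\Psi_{t-1}-\log(1-v_t^\top X_tv_t)\le\Psi_{t-1}+2Z_t .
\]
Hence $\Psi_T\le d+4dL$. If $\mu$ attains the minimum in $\Psi_T$, then also $\Psi_T\ge d(\mu-\log\mu)\ge d\mu/2$. So $\mu\le10L$ and $M_T\preceq10L\,H$. It follows that $\sum_t\ip{v_t}{x^*}^2\le10L$, and $\sum_t\xi_t^2\le2(2L+10L)=24L$.
\end{proof}

\subsubsection{The Regret Bound}

\begin{claim}\label{clm:reg}
For $K$ large, $\sum_t\xi_t\le2L$ with probability at least $1-e^{-L}$.
\end{claim}
\begin{proof}
\emph{A deterministic bound.}
By \eqref{eq:lewis} and H\"older's inequality,
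\begin{equation}\label{eq:dual}
\ip\theta z=\sum_jw_j\ip{u_j}\theta\ip{u_j}z\le(q\Phi(\theta))^{1/q}\|Az\|_p .
\end{equation}
By Young's inequality, $0\le\Phi^*(z)\le\|Az\|_p^p/p$. The function $\Phi^*$ is differentiable, since $\Phi$ is strictly convex and superlinear. Put
\[
z_t=x_t/R,\qquad e_t=-(R/L)v_t,\qquad y_t=\sum_{r<t}e_r,\qquad\Xi(y)=\max_{z\in\cK/R}[\ip yz-\Phi^*(z)] .
\]
The maximum in $\Xi(y_t)$ is attained at $z_t$. Let $\theta_t=\nabla\Phi^*(z_t)$, so that $z_t=\nabla\Phi(\theta_t)$. First-order optimality gives $\ip{y_t-\theta_t}{z-z_t}\le0$ on $\cK/R$. Therefore
$\Xi(y_t+e)\le\ip{y_t-\theta_t}{z_t}+\Phi(\theta_t+e)$
for every $e$, with equality at $e=0$. Hence
\[
\Xi(y_{t+1})-\Xi(y_t)\le\ip{e_t}{z_t}+\Delta_t,\qquad\Delta_t:=\Phi(\theta_t+e_t)-\Phi(\theta_t)-\ip{e_t}{\nabla\Phi(\theta_t)}.
\]
Sum over $t$, and use $\Xi(0)=0$ and $\Xi(y_{T+1})\ge\ip{y_{T+1}}{x^*/R}-1$. This yields
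\begin{equation}\label{eq:regret}
\sum_t\xi_t\le L\Big(1+\sum_t\Delta_t\Big).
\end{equation}

\emph{The size of one step.}
By homogeneity, $q\Phi(\theta_t)=\ip{\theta_t}{z_t}$. Since $\|Az_t\|_p\le1$, \eqref{eq:dual} gives $q\Phi(\theta_t)\le1$. Define
\[
h_{t,i}=\sum_jw_j\ip{u_i}{u_j}^2|\ip{u_j}{\theta_t}|^{q-2}.
\]
As $\sum_jw_j\ip{u_i}{u_j}^2=1$, Jensen's inequality gives $h_{t,i}^{q/(q-2)}\le\sum_jw_j\ip{u_i}{u_j}^2|\ip{u_j}{\theta_t}|^q$. It follows that
\begin{equation}\label{eq:h}
h_{t,i}\le1,\qquad\sum_iw_ih_{t,i}^{q/(q-2)}\le1 .
\end{equation}
Taylor's theorem gives $|y+z|^q-|y|^q-q|y|^{q-2}yz\le C(|y|^{q-2}z^2+|z|^q)$. Write $e_t=\pm c_tu_{i_t}$ with $c_t\ge0$. Since $\sum_jw_j|\ip{u_i}{u_j}|^q\le1$, we obtain
\[
\Delta_t\le C\Delta_t',\qquad\Delta_t':=c_t^2h_{t,i_t}+c_t^q .
\]

\emph{Summing the steps.}
Let $\kappa=R\beta/L=108R/(T\gamma)$ and $\zeta=2dT\kappa^2$. By \eqref{eq:par}, $\zeta=O(1/K)$, and we may assume that $\zeta\le1$ and $2d\le m\le T$. If $v_t\ne0$, then for $i=i_t$, \eqref{eq:P} gives
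\[
c_t=\frac{\kappa|g_i|w_i^{1/p}}{P_i}\le\kappa m\Big(\frac{2d}m\Big)^{1/p}\le\kappa m\Big(\frac{2d}m\Big)^{1/2}=\sqrt{\zeta/L}.
\]
Thus $0\le\Delta'_t\le2\zeta/L$. By \eqref{eq:P}, \eqref{eq:h} and H\"older's inequality,
\begin{align*}
\E_t[c_t^2h_{t,i_t}]&\le2d\kappa^2\sum_ig_i^2w_i^{1-2/q}h_{t,i}\le\frac{\zeta G^2}T,\\
\E_t[c_t^q]&\le\kappa^q\sum_i|g_i|^q\Big(\frac{w_i}{P_i}\Big)^{q-1}\le\frac{(\kappa TG)^q}T\Big(\frac{2d}T\Big)^{q-1}\le\frac{\zeta^{q/2}G^q}T .
\end{align*}
The last step uses $q-1\ge q/2$. Apply Fact \ref{fact:mart}(a) to $L\Delta'_t/(2\zeta)$. With probability at least $1-e^{-L}$,
\[
\sum_t\Delta'_t\le2\zeta G^2+2\zeta^{q/2}G^q+2\zeta=O(1/K).
\]
For $K$ large this gives $\sum_t\Delta_t\le1$, and \eqref{eq:regret} proves the claim.
\end{proof}

\subsubsection{Completing the Proof}

By Claims \ref{clm:var} and \ref{clm:reg} and Fact \ref{fact:mart}(b), we have $\sum_t\E_t\xi_t\le27L$ with probability at least $1-3e^{-L}$.

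It remains to bound the bias from truncation. Let $B_t=\{i:|g_i|^q>mP_i\}$. For $i\in B_t$, \eqref{eq:P} gives
\[
|\ip{a_i}{x_t-x^*}|\le2\sigma_i\le4\Gamma P_i^{1/p}\le4\Gamma m^{-1/p}|g_i|^{q-1}.
\]
By convexity and \eqref{eq:par}, for $K$ large,
\[
F(x_t)-F^*\le\sum_ig_i\ip{a_i}{x_t-x^*}\le\frac{\E_t\xi_t}\beta+4\Gamma m^{-1/p}G^q\le\frac{\E_t\xi_t}\beta+\frac\gamma4 .
\]
Average over $t$ and use $\beta T=108L/\gamma$. We get $F(\bar x)-F^*\le\gamma/4+\gamma/4$. Including the choice of $H$, the failure probability is at most $4e^{-L}$, and the number of queries is $O(dL)+T=O(Q(\gamma,L))$. This proves Lemma \ref{lem:half}.\qed

\section{Lower Bounds}

We now prove Theorem \ref{thm:lower}. Rare large labels were used for lower bounds in \cite{CSS21,PPP21,WY23}, and biased coins in \cite{CD21,MMWY22}. The term $(d/\eps)^{p/2}\log(1/\delta)$ comes from hiding rare labels in a balanced background, which flattens the loss.

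Let $L=\log(1/\delta)$. In all instances, $A$ has $d$ blocks of $2N$ rows, and each row of block $j$ is the $j$th standard basis vector. We divide $F$ by $2N$ and let $N\to\infty$ with $d,\eps,\delta,m$ fixed. The loss is a sum of one-dimensional block losses. A correct output has $F(\tilde x)-F^*\le3\eps F^*$.

\begin{lemma}[Cost of a Wrong Sign]\label{lem:sign}
Let $s,h>0$ and $\alpha\in[0,1]$, and put
$\psi(x)=\frac{1-\alpha}2(|x-s|^p+|x+s|^p)+\alpha|x-h|^p$. For $y\le0\le x\le h$,
\[
\psi(y)-\psi(x)\ge\alpha h^{p-1}x-\min\{x^p,s^{p-2}x^2\}.
\]
\end{lemma}
\begin{proof}
Both terms of $\psi$ are nonincreasing on $(-\infty,0]$, so $\psi(y)\ge\psi(0)$. Next, $h^p-(h-x)^p\ge h^{p-1}x$. Finally, concavity of $t\mapsto t^{p/2}$ gives
$\frac12(|x-s|^p+|x+s|^p)\le(s^2+x^2)^{p/2}\le s^p+\min\{x^p,s^{p-2}x^2\}$.
\end{proof}

\subsection{Lower Bounds from Hidden Labels}

First suppose that $\eps\le\eps_0$, a small constant depending on $p$. Let $s=d^{-1/p}$. In the base vector $b^0$, each block consists of $N$ pairs of labels $(s,-s)$. Fix a rational $\alpha\in(0,9/10]$, take $N$ with $\alpha N$ an integer, and let $h=\alpha^{-1/p}$. Choose uniformly a block $j$, a sign $\tau$, and a set of $\alpha N$ pairs in block $j$. Form $b$ by changing both labels of these pairs to $\tau h$. Then $F^*\le F(0)\le2$.

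Suppose that $\tau\tilde x_j\le0$. Apply Lemma \ref{lem:sign} at $x=(\alpha^{1/p}/2)^{1/(p-1)}$ and at $x=\alpha^{1/p}s^{2-p}/2$, both of which are at most $1\le h$. This gives
\[
F(\tilde x)-F^*\ge\max\Big\{2^{-q}\alpha^{1/(p-1)},\ \tfrac14\alpha^{2/p}d^{1-2/p}\Big\}.
\]
The right side exceeds $6\eps$ for some $\alpha=O(\min\{\eps^{p-1},\eps^{p/2}d^{1-p/2}\})$, and this $\alpha$ is at most $9/10$ if $\eps_0$ is small. With this choice, every output with $\tau\tilde x_j\le0$ is incorrect.

Fix the random seed of the algorithm and run it on $b^0$. At least half of the blocks receive at most $2m/d$ queries. If $j$ is such a block, these queries miss all the changed pairs with probability at least $(1-\alpha)^{2m/d}-o(1)$. The run on $b$ then coincides with the run on $b^0$, so its output is incorrect for at least one value of $\tau$. Using $1-\alpha\ge e^{-3\alpha}$, we conclude that $\delta\ge\frac14e^{-6\alpha m/d}$. Therefore
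\begin{equation}\label{eq:hidden}
m=\Omega\Big(\frac{dL}\alpha\Big)=\Omega\Big(\frac{dL}{\eps^{p-1}}+L\Big(\frac d\eps\Big)^{p/2}\Big).
\end{equation}

For $\eps_0<\eps\le1$, use the same construction with $s=0$ and $\alpha=9/10$. A wrong sign now costs at least $1$, while $F^*\le1/9$, so it is again incorrect. Hence $m=\Omega(dL)$, which proves both parts of Theorem \ref{thm:lower} in this range.

\subsection{Lower Bounds from Biased Labels}

Let $\eps\le\eps_0$ and $\theta=\sqrt{4800\eps}$, where $\eps_0$ is small enough that $\theta\le1/2$. Fix a nonempty $J\subseteq[d]$. For each $j\in J$, draw a uniform sign $\tau_j$, and fill block $j$ with independent $\pm1$ labels of mean $\tau_j\theta$. All other labels are zero, so $F^*\le|J|$.

With probability $1-o(1)$, in every block $j\in J$ the average label times $\tau_j$ is some $\alpha\ge\theta/2$. Call $j\in J$ \emph{wrong} if $\tau_j\tilde x_j\le0$. By Lemma \ref{lem:sign} with $s=h=1$ and $x=\alpha/2$, each wrong block adds at least $\theta^2/16=300\eps$ to $F(\tilde x)-F^*$. So a correct output has at most $|J|/100$ wrong blocks.

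We use the Bretagnolle--Huber inequality (see \cite[Chapter 2]{Tsy09}): any test between two equally likely laws $P_+,P_-$ errs with probability at least $\frac14\exp(-\mathrm{KL}(P_+\|P_-))$. Let $m_j$ be the expected number of queries to block $j$. Condition on the seed and on the other signs, and compare the laws of the transcript under the two values of $\tau_j$. Each new query to block $j$ contributes $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$ to the divergence, and other queries contribute nothing. Use the smaller of the divergences in the two directions, and remove the conditioning by Jensen's inequality. This shows that $j$ is wrong with probability at least $\frac14e^{-3\theta^2m_j}$. By Jensen's inequality again, the expected fraction of wrong blocks in $J$ is at least
\begin{equation}\label{eq:coin}
\frac14\exp\Big(-\frac{3\theta^2}{|J|}\sum_{j\in J}m_j\Big).
\end{equation}
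We apply this to three choices of $J$.
\begin{itemize}
\item If $J=[d]$, then \eqref{eq:coin} is at most $1/100+\delta+o(1)$. Hence $m=\Omega(d/\eps)$, which recovers the bound of \cite{MMWY22}.
\item If $J=\{1\}$, a correct output has no wrong block, so \eqref{eq:coin} is at most $\delta+o(1)$. Hence $m=\Omega(L/\eps)$.
\item If the algorithm is non-adaptive, the numbers $m_j$ do not depend on the labels. Take $J=\{j\}$ with $m_j\le m/d$. Again \eqref{eq:coin} is at most $\delta+o(1)$, so $m=\Omega(dL/\eps)$.
\end{itemize}
Together with \eqref{eq:hidden}, these bounds prove Theorem \ref{thm:lower}.\qed

\end{document}
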